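\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ch}{\operatorname{Ch}}

\title{Optimal Classification Trees from Fully Observable MDPs:\\
a Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree (DT) is easy to inspect only while it stays small.
Iterative Bounding Markov Decision Problems (IBMDPs) turn the balance between
the depth and the accuracy of a DT into the return of an agent that tests the
features of a hidden sample. Kohler, Akrour and Preux showed that, for
classification tasks, this partially observable problem has the same optimum as
a fully observable one. Their proof identifies the conditional law of the hidden
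sample, matches the two processes by induction on time, and then compares their
discounted rewards. This paper replaces the three steps by a single identity:
the Bellman equation of the IBMDP, averaged over the samples in a node, is the
Bellman equation of the fully observable problem. The argument needs no bound on
the depth and covers stochastic policies.

\medskip\noindent
\textbf{Keywords:} Decision Trees, Reinforcement Learning, Partial Observability
\end{abstract}

\section{Introduction}

A user who must answer for the predictions of a model needs to see how they are
made. Decision trees (DTs) meet this need, since each prediction comes with the
list of tests that led to it. Long lists are hard to read, so accuracy has to be
weighed against depth. Greedy algorithms such as CART \cite{Cart} do not in
general find the best compromise.

The Iterative Bounding Markov Decision Problems (IBMDPs) of Topin et
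al.~\cite{IBMDP} make this compromise the objective of a Reinforcement Learning
(RL) agent. The agent either tests a feature of the current sample or predicts
its label. For its policy to be a DT, it may see only the bounds that its tests
have established, and so it faces a partially observable MDP (POMDP). The main
theorem of Kohler, Akrour and Preux \cite[Theorem~1]{KAP} removes this obstacle
for classification: it is enough to solve an ordinary MDP on the bounds, the
Observation-IBMDP (OIBMDP).

In this work we give a simpler proof of that theorem. It rests on the fact that
a mean over a node is the weighted mean of the means over its children.
Sections~\ref{sec:related} and~\ref{sec:prelim} discuss earlier arguments and
fix the notation. Then:\\
\textbf{Section~\ref{sec:main}}: we state the averaging identity and the
theorem, and compare the two proofs.\\
\textbf{Section~\ref{sec:scope}}: we treat depth limits, policies with memory,
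and samples that lie on a threshold.

Proofs are gathered in the Appendix. The whole proof of the theorem is in
Appendices~\ref{app:avg} and~\ref{app:thm}.

\section{Removing Partial Observability}\label{sec:related}

\subsection{Decision Trees as Policies}

Bonet and Geffner \cite{Bonet} already posed DT induction as a POMDP. For
IBMDPs, the reduction to an MDP is due to \cite{KAP}, whose proof follows the
distribution of the state forward in time. The theorem reappears as
\cite[Theorem~5.3]{KAPac}, where it is again derived from the law of the hidden
sample given the bounds. The same authors later related the return of an
undiscounted finite-horizon MDP to a regularized training loss \cite{DPDT}, and
studied the link between DT policies and POMDPs for sequential tasks
\cite{KAPrlj}.

The proof in \cite[Appendix~A.3]{KAP} is the simplest earlier one that we know,
and it is our point of comparison.\footnote{We know \cite{KAPrlj} through its
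summary only, and \cite{KAPac,DPDT} without their appendices.}

\subsection{Beliefs and Averaged Values}

A POMDP can be rewritten as an MDP on beliefs \cite{Astrom}, and averaging
values over hidden states is an old idea. Singh et al.~\cite{Singh} define the
value of an observation in this way, and \cite{KAPac} does so for advantages in
IBMDPs. Baisero and Amato \cite[Theorem~5.1]{Baisero} show that the value of a
history is the belief average of history-state values. The proof of their
Theorem~4.3 averages a Bellman equation, as we do, in the case where
observations determine states.

In these works the weights are conditional probabilities. To reach the OIBMDP
from them, one still has to prove that these probabilities are uniform on the
samples within the bounds.

\subsection{Intertwined Markov Chains}

Rogers and Pitman \cite{RP} give a criterion for a function of a Markov process
to be Markov. Its main hypothesis is a relation $\Lambda P=\bar P\Lambda$
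between two transition kernels $P,\bar P$ and an averaging kernel $\Lambda$. Our
Eq.~\eqref{eq:key} is a relation of this kind, with rewards added.

The averaging device is therefore not ours. Our contribution is to observe that,
used with plain uniform weights, it proves the theorem of \cite{KAP} directly.
No result quoted in this section is used below.

\section{Preliminaries}\label{sec:prelim}

\subsection{Supervised Classification Tasks}

A task consists of samples $x_1,\dots,x_N\in[0,1]^d$ with labels
$y_1,\dots,y_N\in\{C_1,\dots,C_K\}$. We refer to a sample by its index, so
repeated samples and conflicting labels are allowed.

\subsection{Markov Decision Problems}

Each MDP below has countably many states, a finite nonempty set of actions in
each state, a bounded reward $R$, a transition function $T$ and a discount
factor $\gamma\in[0,1)$. Unless stated otherwise, a policy $\pi$ is stationary
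and possibly stochastic. Its value $V^\pi(s)$ is the expected discounted sum of
rewards from $s$, and its return is the expectation of $V^\pi$ at the initial
state. We write $Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s')$.

We use two textbook facts about fully observable MDPs
\cite[Chapter~6]{Puterman}.
\begin{itemize}
\item[(F1)] $V^\pi$ is the only bounded solution of the Bellman equation
\[
V(s)=\sum_a\pi(a|s)\Big[R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s')\Big].
\]
Uniqueness takes one line: the difference $D$ of two bounded solutions satisfies
$\sup|D|\le\gamma\sup|D|$.
\item[(F2)] Some deterministic stationary policy maximizes the return among all
policies, including stochastic and history-dependent ones.
\end{itemize}

\subsection{Feature Bounds}\label{sec:bounds}

Feature bounds are vectors $o=(L_1,\dots,L_d,U_1,\dots,U_d)$ with
$0\le L_k<U_k\le1$. Let $\X_o$ be the set of indices $i$ such that
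$L_k<x_{ik}\le U_k$ for all $k$, where $x_{ik}=0$ is also accepted if $L_k=0$.
The root $o_0=(0,\dots,0,1,\dots,1)$ has $\X_{o_0}=\{1,\dots,N\}$.

Fix an integer $p\ge1$. An information-gathering action (IGA) is a pair
$a=(k,u)$ in $\A_I=\{1,\dots,d\}\times\{\frac1{p+1},\dots,\frac p{p+1}\}$. At
$o$, it compares feature $k$ with the threshold $v=L_k+u(U_k-L_k)$. Replacing
$U_k$ by $v$ retains the samples of $\X_o$ with $x_{ik}\le v$, and replacing
$L_k$ by $v$ retains those with $x_{ik}>v$. Of these two new bounds, those that
retain at least one sample form the set $\Ch(o,a)$ of \emph{children}. Thus we
have a disjoint union
\begin{equation}\label{eq:partition}
\X_o=\bigsqcup_{o'\in\Ch(o,a)}\X_{o'}.
\end{equation}
Let $\Omega$ consist of $o_0$ and all its descendants. This set is countable,
and $\X_o\neq\emptyset$ for every $o\in\Omega$.

\subsection{Iterative Bounding Markov Decision Problems}

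The IBMDP of a classification task \cite{IBMDP,KAP} is the following MDP.

\paragraph{State space.} A state is a pair $(i,o)$ with $o\in\Omega$ and
$i\in\X_o$; no other pair can be reached. The initial state is $(i,o_0)$ with
$i$ uniform.

\paragraph{Action space.} $\A'=\{C_1,\dots,C_K\}\cup\A_I$. The labels are called
base actions.

\paragraph{Transition function.} From $(i,o)$, a base action leads to $(j,o_0)$,
where $j$ is a fresh uniform index. An IGA $a$ leads to $(i,o')$, where $o'$ is
the child in $\Ch(o,a)$ with $i\in\X_{o'}$.

\paragraph{Reward function.} A base action $a$ pays $R'(i,a)=1$ if $a=y_i$ and
$R'(i,a)=-1$ otherwise. An IGA pays a constant $\zeta$, which may be any real
number.

\paragraph{Objective function.} The return $J$ of this MDP is the
interpretability-performance trade-off of \cite{KAP}. A policy is
\emph{reactive} if its action probabilities $\pi(a|o)$ do not depend on $i$. The
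deterministic reactive policies form the set $\Pi_{DT}$. Each of them unfolds
from $o_0$ into a DT, which may be infinite if the depth is not limited. The
goal is to maximize $J$ over $\Pi_{DT}$.

\section{IBMDP-optimal policies by averaging}\label{sec:main}

\subsection{Observation-IBMDP}

The OIBMDP of \cite{KAP} has the same discount factor and no hidden sample.

\paragraph{State and action spaces.} The states are the bounds $o\in\Omega$, the
initial state is $o_0$, and the action space is $\A'$.

\paragraph{Reward function.} An IGA pays $R''(o,a)=\zeta$. A base action pays
the fraction of $\X_o$ that it labels correctly minus the fraction that it
labels wrongly, that is,
$R''(o,a)=\frac1{|\X_o|}\sum_{i\in\X_o}R'(i,a)$.

\paragraph{Transition function.} For a base action, $T''(o,a,o_0)=1$. For an
IGA, $T''(o,a,o')=|\X_{o'}|/|\X_o|$ for each $o'\in\Ch(o,a)$.

\medskip
The policies of the OIBMDP are exactly the reactive policies of the IBMDP. We
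write $V_O^\pi$ and $J_O$ for values and returns in the OIBMDP, and keep
$V^\pi$, $Q^\pi$ and $J$ for the IBMDP.

\begin{proposition}\label{prop:avg}
For every reactive policy $\pi$ and every $o\in\Omega$,
\[
V_O^\pi(o)=\frac1{|\X_o|}\sum_{i\in\X_o}V^\pi(i,o).
\]
In particular, $o=o_0$ gives $J_O(\pi)=J(\pi)$.
\end{proposition}

\begin{theorem}[Kohler, Akrour and Preux]\label{thm:main}
The return $J$ has a maximizer $\pi^*$ in $\Pi_{DT}$, and every optimal policy
$\sigma$ of the OIBMDP satisfies
\[
J_O(\sigma)=J(\sigma)=J(\pi^*).
\]
Moreover, no reactive policy achieves a better interpretability-performance
trade-off $J$ than $\sigma$.
\end{theorem}

\subsection{Comparison with the original proof}

Both proofs pass from $J_O=J$ to the theorem by (F2). To obtain $J_O=J$,
\cite[Appendix~A.3]{KAP} takes three steps.\\
\textbf{The law of the hidden sample.} Given the bounds $o$ at time $t$, the
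sample is uniform on $\X_o$, whatever the reactive policy. This calls for an
induction, which is left to the reader. The functions $R''$ and $T''$ are then
rewritten in terms of this law.\\
\textbf{The law of the bounds.} A second induction, through six displayed
equalities, shows that the bounds at time $t$ are equally distributed in the two
problems.\\
\textbf{The returns.} Five more equalities turn one discounted series into the
other.

Our proof replaces all three by Eq.~\eqref{eq:key}, a regrouping of one finite
sum, and the one-line uniqueness in (F1). It has no time index and no induction.
The first step above is not hidden in it: the weights $1/|\X_o|$ are simply
chosen, and we never need to know that they are conditional probabilities. This
is also why Proposition~\ref{prop:avg} holds at bounds that $\pi$ never visits,
where conditioning is undefined.

\section{Scope of the equivalence}\label{sec:scope}

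\subsection{Limiting the depth}

In \cite[Section~5.2]{KAP}, trees are kept small by forbidding IGAs at bounds
that are too deep. More generally, one may allow at each $o$ only a nonempty
subset of $\A'$, the same in both problems. Since Eq.~\eqref{eq:key} holds for
each action separately, Proposition~\ref{prop:avg} and Theorem~\ref{thm:main}
remain true with the same proofs.

\subsection{Policies with memory}

In a general POMDP, remembering past observations can raise the return. The same
averaging shows that here it cannot. It also extends Theorem~\ref{thm:main} to
optimal policies $\sigma$ that are not stationary.

\begin{proposition}\label{prop:memory}
Let $\pi$ choose its actions, possibly at random, from the whole history of
bounds and actions. Then $J(\pi)=J_O(\pi)\le J(\pi^*)$.
\end{proposition}

\subsection{Samples on a threshold}

Our tests send a sample with $x_{ik}=v$ to the lower child, as in \cite{IBMDP}
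and \cite[Figure~1]{KAP}. The text of \cite{KAP}, however, counts samples with
the closed conditions $L_k\le x_{ik}\le U_k$. When no sample lies on a
threshold, this gives the same sets $\X_o$ as Section~\ref{sec:bounds}.
Otherwise it counts a sample in both children although the IBMDP sends it to
only one. The proof in \cite{KAP} tacitly excludes such double counting, and any
proof must do so.

\begin{proposition}\label{prop:ties}
Suppose that the OIBMDP is built from closed intervals, each child being drawn
with probability proportional to its number of samples. Then there is a task
with two samples for which its optimal return is strictly below $J(\pi^*)$.
\end{proposition}

Thus Theorem~\ref{thm:main} is the statement of \cite{KAP} when there are no
ties, and its corrected form when there are. It makes no assumption on the
dataset.

\section{Future work}

\subsection{Beyond threshold tests}

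The authors of \cite{KAP} expect their result to extend to interval tests and to
tests on several features. Our proof uses IGAs only through
Eq.~\eqref{eq:partition}. It therefore covers any finite family of tests,
provided that each observation $o$ determines a set $\X_o$ which the outcomes of
a test partition in this way. Which families keep the OIBMDP small enough to
solve is a separate question.

\subsection{Beyond classification}

For base actions, the proof uses that the next sample is uniform whatever the
current sample and the prediction. This fails in a sequential base task. It
would be useful to know for which such tasks Eq.~\eqref{eq:key} still holds up
to a small error.

\section{Conclusion}

We gave a short proof that the best DT policy of a classification IBMDP is found
by solving a fully observable MDP. A test partitions the samples of a node, and
a prediction restarts from the whole dataset. These two facts make the averaged
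IBMDP value function a solution of the Bellman equation of the OIBMDP, and the
theorem of \cite{KAP} follows.

\begin{thebibliography}{99}

\bibitem{Astrom} K.~J. \AA str\"om. Optimal control of Markov processes with
incomplete state information. \emph{Journal of Mathematical Analysis and
Applications}, 10:174--205, 1965.

\bibitem{Baisero} A.~Baisero and C.~Amato. Unbiased asymmetric reinforcement
learning under partial observability. In \emph{AAMAS}, 2022. arXiv:2105.11674.

\bibitem{Bonet} B.~Bonet and H.~Geffner. Learning sorting and decision trees
with POMDPs. In \emph{ICML}, pages 73--81, 1998.

\bibitem{Cart} L.~Breiman, J.~Friedman, R.~Olshen and C.~Stone.
\emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem{KAP} H.~Kohler, R.~Akrour and P.~Preux. Optimal
interpretability-performance trade-off of classification trees with black-box
reinforcement learning. Inria Research Report 9503, 2023. arXiv:2304.05839.

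\bibitem{KAPac} H.~Kohler, R.~Akrour and P.~Preux. Limits of actor-critic
algorithms for decision tree policies learning in IBMDPs. arXiv:2309.13365,
2023.

\bibitem{DPDT} H.~Kohler, R.~Akrour and P.~Preux. Breiman meets Bellman:
non-greedy decision trees with MDPs. In \emph{KDD}, 2025. arXiv:2309.12701.

\bibitem{KAPrlj} H.~Kohler, R.~Akrour and P.~Preux. Limits of reinforcement
learning for decision trees in Markov decision processes. \emph{Reinforcement
Learning Journal}, 7, 2026.

\bibitem{Puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete
Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{RP} L.~C.~G. Rogers and J.~W. Pitman. Markov functions. \emph{Annals of
Probability}, 9(4):573--582, 1981.

\bibitem{Singh} S.~P. Singh, T.~Jaakkola and M.~I. Jordan. Learning without
state-estimation in partially observable Markovian decision processes. In
\emph{ICML}, pages 284--292, 1994.

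\bibitem{IBMDP} N.~Topin, S.~Milani, F.~Fang and M.~Veloso. Iterative bounding
MDPs: learning interpretable policies via non-interpretable methods. In
\emph{AAAI}, 2021. arXiv:2102.13045.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proposition~\ref{prop:avg}: averaging the Bellman equation}
\label{app:avg}

Let $W(o)=\frac1{|\X_o|}\sum_{i\in\X_o}V^\pi(i,o)$, a bounded function on
$\Omega$. By the definition of the IBMDP, $Q^\pi((i,o),a)$ equals
$R'(i,a)+\gamma W(o_0)$ for a base action. For an IGA it equals
$\zeta+\gamma V^\pi(i,o')$, where $o'$ is the child containing $i$. Average over
$i\in\X_o$, grouping the samples by child in the second case, as
Eq.~\eqref{eq:partition} allows:
\begin{equation}\label{eq:key}
\frac1{|\X_o|}\sum_{i\in\X_o}Q^\pi((i,o),a)=
\begin{cases}
R''(o,a)+\gamma W(o_0) & \text{if $a$ is a base action,}\\[6pt]
\displaystyle\zeta+\gamma\sum_{o'\in\Ch(o,a)}\frac{|\X_{o'}|}{|\X_o|}\,W(o')
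& \text{if $a$ is an IGA.}
\end{cases}
\end{equation}
In both cases the right-hand side is
$R''(o,a)+\gamma\sum_{o'}T''(o,a,o')W(o')$. Multiply by $\pi(a|o)$ and sum over
$a$. Because $\pi(a|o)$ does not depend on $i$, the left-hand side becomes
$W(o)$. So $W$ solves the Bellman equation of $\pi$ in the OIBMDP, and
$W=V_O^\pi$ by (F1). $\square$

\subsection{Theorem~\ref{thm:main}: equality of the optimal returns}
\label{app:thm}

Let $\sigma$ be optimal in the OIBMDP. By Proposition~\ref{prop:avg}, every
reactive policy $\pi$ satisfies
\[
J(\pi)=J_O(\pi)\le J_O(\sigma)=J(\sigma).
\]
By (F2), applied to the OIBMDP, equality holds for some $\pi\in\Pi_{DT}$. This
policy is the required $\pi^*$. $\square$

\subsection{Proposition~\ref{prop:memory}: histories in place of bounds}

In both problems, replace $o$ in the state by the history
$\tau=(o_0,a_0,\dots,o)$ that ends with it, and put $\X_\tau=\X_o$. The state
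spaces stay countable, the returns are unchanged, and $\pi$ becomes a stationary
policy that does not depend on $i$. A base action $a$ extends $\tau$ to
$(\tau,a,o_0)$ and draws a fresh uniform sample. An IGA $a$ extends it to
$(\tau,a,o')$, where $o'$ is the child containing the current sample. Hence
Appendix~\ref{app:avg} applies with $\tau$, $(\tau,a,o_0)$ and $(\tau,a,o')$ in
place of $o$, $o_0$ and $o'$. At the initial history it gives $J(\pi)=J_O(\pi)$.
Finally, $J_O(\pi)\le J(\pi^*)$ by (F2) and Theorem~\ref{thm:main}. $\square$

\subsection{Proposition~\ref{prop:ties}: a counterexample for closed intervals}

Take $d=p=1$, $\zeta=0$ and $0<\gamma<1$, with samples $x_1=\frac12$ and $x_2=1$
labelled $C_1$ and $C_2$. In the IBMDP, one test separates the two samples.
Testing once and then predicting earns the rewards $0,1,0,1,\dots$, so
$J(\pi^*)\ge g$, where $g=\sum_{m\ge0}\gamma^{2m+1}$.

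With closed intervals, $[0,\frac12]$ contains only $x_1$, whereas $[0,1]$ and
$[\frac12,1]$ contain both samples. Every action pays $0$ in these last two
states. Let $r_0,r_1,\dots$ be the rewards of any policy in the resulting
OIBMDP, so that $r_0=0$. A positive reward is at most $1$ and comes from a base
action, so it is followed by a reward $0$ at the root. Therefore
\[
\gamma^{2m+1}r_{2m+1}+\gamma^{2m+2}r_{2m+2}\le\gamma^{2m+1}
\qquad\text{for all }m\ge0.
\]
With probability at least $\frac23$, the state at time $1$ is $[0,1]$ or
$[\frac12,1]$. In that event $r_1=0$, and the bound for $m=0$ improves to
$\gamma^2$. Summing over $m$, every policy has return at most
$g-\frac23(\gamma-\gamma^2)<J(\pi^*)$. $\square$

\end{document}
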